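\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\U}{\Upsilon}

\begin{document}

\title[Nonlocal Fisher information: short proofs]{Nonlocal Fisher information:
short proofs of the lifting property, the local limit, and the Blachman-Stam inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Merz and Zacher proved that the nonlocal Fisher information $i_k$ is lifted by
$i_{k\oplus k}$ whenever the kernel $k$ is a countable sum of finite kernels.
We prove their theorem in the same generality by means of one exact identity, which
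contains both conditions in the definition of a lifting. The argument needs only an
algebraic cancellation, Tonelli's theorem and $e^r\ge 1+r$. We also give short proofs of
their two theorems on the fractional Fisher information $i_s$: the Blachman-Stam
inequality for positive densities, and the convergence to the classical Fisher
information as $s\to1$. The latter is obtained for all positive continuous $f$ with
$\sqrt f\in H^1(\R^d)$ whose logarithm has uniformly bounded oscillation on unit balls.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Liftings in kinetic theory}
The Fisher information
\[
i(f)=\int_{\R^d}f\,|\nabla\log f|^2\dd x=4\int_{\R^d}|\nabla\sqrt f|^2\dd x
\]
is a Lyapunov functional for the space-homogeneous Landau and Boltzmann equations, for a
broad range of interactions \cite{GS1,ISV}. The proofs double the number of variables
and study a linear equation with initial value $(f\otimes f)(x,y)=f(x)f(y)$. The way back
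to $\R^d$ is provided by two facts. The Fisher information of $f\otimes f$ equals
$2i(f)$, and no symmetric density with marginal $f$ has a smaller one. Guillen and
Silvestre \cite{GS2} call a functional on the doubled space with these two properties a
\emph{lifting}, and they ask for further examples. A large family was supplied by Merz
and Zacher \cite{MZ}. The purpose of this note is to simplify their proofs.

\subsection{The nonlocal setting}\label{setting}
We work in the framework of \cite{MZ}. Let $M$ be a metric space and $\mu$ a
$\sigma$-finite Borel measure on $M$. Let $k$ be a \emph{kernel}: each $k(x,\cdot)$ is a
$\sigma$-finite Borel measure, and $k(\cdot,A)$ is measurable for each Borel set $A$. We
assume throughout that $k$ is a countable sum of finite kernels. This serves only to make
the integrals below measurable in their parameters, see the appendix. Products carry the
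product $\sigma$-algebra. A \emph{density} is a measurable function with values in
$(0,\infty)$ and integral one.

Put $\U(r)=e^r-1-r\ge0$. For measurable $\varphi:M\to\R$ and $f:M\to(0,\infty)$, let
\[
\Psi_\U^k(\varphi)(x)=\int_M\U\big(\varphi(u)-\varphi(x)\big)\,k(x,\mathrm du),
\qquad
i_k(f)=\int_M f\,\Psi_\U^k(\log f)\dd\mu .
\]
Both expressions lie in $[0,\infty]$. In \cite{MZ} the point $u=x$ is left out of the
first integral, which makes no difference because $\U(0)=0$. The operator $\Psi_\U$ goes
back to \cite{DKZ}, and $i_k$ is the \emph{nonlocal Fisher information}. For reversible
jump processes it is the rate at which entropy is dissipated, see for instance \cite{Er}.

The \emph{fractional Fisher information} $i_s$, $s\in(0,1)$, is obtained by taking
$M=\R^d$ with Lebesgue measure and
\begin{equation}\label{ks}
k(x,\mathrm du)=\frac{c(d,s)}{|x-u|^{d+2s}}\dd u,\qquad
\frac1{c(d,s)}=\int_{\R^d}\frac{1-\cos h_1}{|h|^{d+2s}}\dd h .
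\end{equation}

\subsection{Main results}
The principal theorem of Merz and Zacher \cite[Theorem 2.1]{MZ} says that $i_k$ is lifted
by $i_{k\oplus k}$, where the kernel $k\oplus k$ moves one coordinate at a time. We show
in Theorem \ref{lifting} that every density $F$ on $M\times M$ with finite marginals $f$
and $g$ satisfies
\begin{equation}\label{main}
i_{k\oplus k}(F)=i_k(f)+i_k(g)
+\int_{M\times M}F\,\Psi_\U^{k\oplus k}\Big(\log\frac{F}{f\otimes g}\Big)
\dd(\mu\otimes\mu).
\end{equation}
The last term is nonnegative, and it vanishes for product densities. These two
observations give the two conditions for a lifting.

In \cite{MZ} the two conditions are proved separately, the first by a computation with
products and the second from an inequality of Weber and Zacher \cite[Lemma 2.2]{WZ}. That
inequality is derived from a tangent-line bound for $r\mapsto\U(\log r)$. The bound
leaves terms of both signs under the possibly singular kernel, and these are cancelled
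after a ball around the singularity has been removed. We instead keep the remainder and
carry out the cancellation for one fixed jump, before the kernel enters. The kernel then
meets only nonnegative functions. As a result, we need no convexity lemma, no truncation,
no finiteness of $\Psi_\U$, and no separate argument for products. The metric on $M$
plays no role.

Treating one jump at a time also shortens the other two main proofs in \cite{MZ}. Theorem
\ref{limit} gives $i_s(f)\to i(f)$ as $s\to1$ for positive continuous $f$ such that
$\sqrt f\in H^1(\R^d)$ and $\log f$ has uniformly bounded oscillation on unit balls. It
contains \cite[Theorem 4.1]{MZ}, and shows that the $C^2$-regularity, the lower bound and
the moment and entropy conditions imposed there can be omitted for the limit. Theorem
\ref{BSI} is the Blachman-Stam inequality \cite[Theorem 5.1]{MZ} for positive densities.

The ideas involved have classical sources. Lemma \ref{center} below is the log-sum
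inequality with its remainder, a form of the chain rule for relative entropy
\cite[Theorems 2.5.3 and 2.7.1]{CT}, and we claim no novelty for it. Its remainder is the
gap in the tangent-line bound of \cite{WZ}. Formula \eqref{main} is a nonlocal
counterpart of the chain rule for Fisher information in Zamir \cite{Za}, and our proof of
Theorem \ref{BSI} adapts his data processing proof of Stam's inequality. The proof of
Theorem \ref{limit} uses difference quotients in the manner of Bourgain, Brezis and
Mironescu \cite{BBM}. Superadditivity is due to Carlen \cite{Ca} for the classical Fisher
information and to Salem \cite{Sa} for the fractional one. Related inequalities for
Markov generators are found in \cite{BCLM}, and Rougerie \cite{Ro} gives a short proof
for a different fractional information, built on $\sqrt f$.

Section \ref{sec2} contains the complete proof of the lifting theorem. Sections \ref{sec3}
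and \ref{sec4} deal with the local limit and the Blachman-Stam inequality. A standard fact
on measurability is recalled in the appendix.

\section{The lifting property}\label{sec2}
The marginals of a density $F$ on $M\times M$ are $\int_MF(\cdot,y)\dd\mu(y)$ and
$\int_MF(x,\cdot)\dd\mu(x)$. We call them finite if they are finite at every point, that
is, if they belong to the class of functions on which $i_k$ is defined. The following two
definitions are taken from \cite{MZ}.

\begin{definition}\label{deflift}
Let $j$ and $J$ be functionals of densities on $M$ and $M\times M$, respectively. Then
$J$ is a \textbf{lifting} of $j$ if, whenever both sides are defined,
\begin{itemize}
\item[(i)] $J(f\otimes f)=2j(f)$;
\item[(ii)] $J(F)\ge2j(f)$ for symmetric $F$ with marginal $f$.
\end{itemize}
\end{definition}

\begin{definition}\label{deftensor}
The \textbf{tensorized kernel} on $M\times M$ is
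\[
(k\oplus k)\big((x,y),A\big)=k\big(x,\{u:(u,y)\in A\}\big)+k\big(y,\{v:(x,v)\in A\}\big).
\]
\end{definition}

In other words, it is the image of $k(x,\cdot)$ under $u\mapsto(u,y)$ plus the image of
$k(y,\cdot)$ under $v\mapsto(x,v)$. Hence $\Psi_\U^{k\oplus k}=\Psi_1+\Psi_2$, where
$\Psi_1$ and $\Psi_2$ denote $\Psi_\U^k$ acting on the first and on the second variable.

\begin{lemma}\label{center}
Let $p,q:M\to(0,\infty)$ be measurable, with integrals $P,Q\in(0,\infty)$. Then, in
$[0,\infty]$,
\[
\int_M p\,\U\Big(\log\frac qp\Big)\dd\mu
=P\,\U\Big(\log\frac QP\Big)+\int_M p\,\U\Big(\log\frac{q/Q}{p/P}\Big)\dd\mu .
\]
\end{lemma}

\begin{proof}
Since $\U(\log t)=t-1-\log t$, the left integrand minus the right one equals
$(1-\frac PQ)\,q-p\log\frac QP$. This function is integrable, and its integral is
$Q-P-P\log\frac QP=P\,\U(\log\frac QP)$.
\end{proof}

\begin{theorem}\label{lifting}
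Let $M$, $\mu$ and $k$ be as in Subsection \ref{setting}. Then \eqref{main} holds in
$[0,\infty]$ for every density $F$ on $M\times M$ with finite marginals $f$ and $g$. In
particular, $i_{k\oplus k}$ is a lifting of $i_k$.
\end{theorem}

\begin{proof}
Set $G=F/(f\otimes g)$ and fix $x,u\in M$. For $p=F(x,\cdot)$ and $q=F(u,\cdot)$, Lemma
\ref{center} reads
\begin{multline*}
\int_MF(x,y)\,\U\Big(\log\frac{F(u,y)}{F(x,y)}\Big)\dd\mu(y)\\
=f(x)\,\U\Big(\log\frac{f(u)}{f(x)}\Big)
+\int_MF(x,y)\,\U\Big(\log\frac{G(u,y)}{G(x,y)}\Big)\dd\mu(y).
\end{multline*}
Integrate with respect to $k(x,\mathrm du)$ and then $\mathrm d\mu(x)$. All integrands
are nonnegative, so Tonelli's theorem gives
\[
\int F\,\Psi_1(\log F)\dd(\mu\otimes\mu)
=i_k(f)+\int F\,\Psi_1(\log G)\dd(\mu\otimes\mu).
\]
Adding the same identity for the second variable, we obtain \eqref{main}.

If $F=f\otimes f$, then $G=1$ and the last term of \eqref{main} is zero, which is (i). If
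$F$ is symmetric, then $g=f$, and (ii) follows from $\U\ge0$.
\end{proof}

\begin{remark}
The proof also identifies the cases of equality. If $i_k(f)<\infty$, equality holds in
(ii) exactly when, for almost every $(x,y)$, the function $G$ equals $G(x,y)$ almost
everywhere with respect to $(k\oplus k)((x,y),\cdot)$. Indeed, $\U$ vanishes only at $0$.
\end{remark}

\section{The local limit of the fractional Fisher information}\label{sec3}
For measurable $f:\R^d\to(0,\infty)$, we describe the effect of a single jump
$h\in\R^d$ by
\[
r_h(x)=\log\frac{f(x+h)}{f(x)},\qquad D_f(h)=\int_{\R^d}f\,\U(r_h)\dd x .
\]
By Tonelli's theorem,
\begin{equation}\label{rep}
i_s(f)=c(d,s)\int_{\R^d}\frac{D_f(h)}{|h|^{d+2s}}\dd h .
\end{equation}

\begin{theorem}\label{limit}
Let $f:\R^d\to(0,\infty)$ be continuous with $\sqrt f\in H^1(\R^d)$. Suppose that there
is a constant $K$ with
\begin{equation}\label{osc}
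|r_h(x)|\le K,\qquad x\in\R^d,\ |h|\le1 .
\end{equation}
\begin{itemize}
\item[(a)] We have $i_s(f)<\infty$ for $s\in(\frac12,1)$, and $i_s(f)\to i(f)$ as $s\to1$.
\item[(b)] Suppose in addition that $f(x)\ge c_0e^{-\delta|x|^\beta}$ on $\R^d$ and
$\int f\,(|x|^\beta+|\log f|)\dd x<\infty$, where $c_0,\delta>0$ and $\beta\in(0,2)$.
Then $i_s(f)<\infty$ for $s\in(\frac\beta2,1)$.
\end{itemize}
\end{theorem}

In \cite[Theorem 4.1]{MZ}, condition \eqref{osc} is required only for $x$ outside a ball.
For positive continuous $f$ this is equivalent, by compactness.

\begin{proof}
We first consider long jumps. Splitting $h$ into steps of length at most one shows that
$|r_h|\le K(1+|h|)$. Since $\int f\,(e^{r_h}-1)\dd x=0$, we get
\begin{equation}\label{long}
D_f(h)=-\int_{\R^d}f\,r_h\dd x\le K(1+|h|)\,\|f\|_1 .
\end{equation}

For short jumps, put $v=\sqrt f$ and $w(r)=\U(r)/(e^{r/2}-1)^2$. With $w(0)=2$, the
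function $w$ is continuous on $\R$. For $|\theta|=1$ and $0<t\le1$,
\[
\frac{D_f(t\theta)}{t^2}
=\int_{\R^d}w\big(r_{t\theta}(x)\big)\Big(\frac{v(x+t\theta)-v(x)}{t}\Big)^2\dd x .
\]
The weight $w(r_{t\theta})$ is uniformly bounded by \eqref{osc}, and it tends to $2$
pointwise as $t\to0$. Because $v\in H^1$, the difference quotient has $L^2$-norm at most
$\|\nabla v\|_2$ and tends to $\theta\cdot\nabla v$ in $L^2$. Thus $D_f(t\theta)/t^2$ is
uniformly bounded and tends to $2\|\theta\cdot\nabla v\|_2^2$.

For $t>0$, let $A(t)$ and $B(t)$ be the averages over $|\theta|=1$ of $D_f(t\theta)/t^2$
and $(1-\cos(t\theta_1))/t^2$, respectively. By the above, both are at most
$C\min\{1,1/t\}$, and bounded convergence gives
\[
A(0+)=\frac2d\|\nabla v\|_2^2=\frac{i(f)}{2d},\qquad B(0+)=\frac1{2d}.
\]
Using polar coordinates in \eqref{ks} and \eqref{rep}, we find
\[
i_s(f)=\frac{(2-2s)\int_0^\infty A(t)\,t^{1-2s}\dd t}
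            {(2-2s)\int_0^\infty B(t)\,t^{1-2s}\dd t}.
\]
Let $s>\frac12$. The part of the numerator with $t>1$ is at most $C(2-2s)/(2s-1)$, which
tends to $0$ as $s\to1$. The part with $t\le1$ equals
$\int_0^1A(\tau^{1/(2-2s)})\dd\tau$, which is finite and tends to $A(0+)$. In the same way
the denominator tends to $B(0+)$. This proves (a).

Under the assumptions of (b), the equality in \eqref{long} yields
\[
D_f(h)\le\int_{\R^d}f(x)\big(|\log f(x)|+|\log c_0|+\delta|x+h|^\beta\big)\dd x
\le C(1+|h|^\beta).
\]
As $D_f(h)\le C|h|^2$ for $|h|\le1$, the integral \eqref{rep} converges for
$\beta<2s<2$.
\end{proof}

\section{The fractional Blachman-Stam inequality}\label{sec4}
For $c>0$, write $f_c(x)=c^{-d}f(x/c)$. The convolution of two densities may be infinite
on a null set. We redefine it there as $1$; the choice affects neither $D$ nor $i_s$.

\begin{theorem}\label{BSI}
Let $s,\alpha\in(0,1)$ and let $f,g:\R^d\to(0,\infty)$ be densities. Then
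\[
i_s\big(f_{\sqrt\alpha}*g_{\sqrt{1-\alpha}}\big)\le\alpha^s\,i_s(f)+(1-\alpha)^s\,i_s(g).
\]
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{onejump}
D_{f*g}(a+b)\le D_f(a)+D_g(b),\qquad a,b\in\R^d .
\end{equation}
The functions $p(y)=f(z-y)g(y)$ and $q(y)=f(z-y+a)g(y+b)$ have integrals $(f*g)(z)$ and
$(f*g)(z+a+b)$, both finite for almost every $z$. Apply Lemma \ref{center}, discard its
last term, integrate in $z$ and substitute $x=z-y$. With
$\xi(x)=\log\frac{f(x+a)}{f(x)}$ and $\eta(y)=\log\frac{g(y+b)}{g(y)}$, the result is
\[
D_{f*g}(a+b)\le\iint f(x)g(y)\,\U\big(\xi(x)+\eta(y)\big)\dd x\dd y .
\]
As in \cite{MZ}, we expand $\U(\xi+\eta)=\U(\xi)+\U(\eta)+(e^\xi-1)(e^\eta-1)$. The first
two terms contribute $D_f(a)+D_g(b)$. The third leads to
$(f(x+a)-f(x))(g(y+b)-g(y))$, which is integrable with integral zero. This proves
\eqref{onejump}.

Now use \eqref{onejump} for $f_{\sqrt\alpha}$ and $g_{\sqrt{1-\alpha}}$, with
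$a=\alpha h$ and $b=(1-\alpha)h$. Since $D_{f_c}(h)=D_f(h/c)$,
\[
D_{f_{\sqrt\alpha}*g_{\sqrt{1-\alpha}}}(h)
\le D_f(\sqrt\alpha\,h)+D_g(\sqrt{1-\alpha}\,h).
\]
Integrate against $c(d,s)|h|^{-d-2s}\dd h$. By \eqref{rep} and a change of variables,
$D_f(\lambda h)$ integrates to $\lambda^{2s}i_s(f)$ for $\lambda>0$, and likewise for
$g$. The assertion follows.
\end{proof}

\section{Appendix}
Let $k$ be a countable sum of finite kernels and let $\phi:M^3\to[0,\infty]$ be
measurable. Then
\[
(x,y)\mapsto\int_M\phi(x,y,u)\,k(x,\mathrm du)
\]
is measurable, see also \cite[Lemma 3.2]{Ka}. Indeed, by summation we may take $k$
finite. The sets whose indicators have this property then form a Dynkin system containing
the measurable rectangles, and monotone approximation gives the general case. This covers
the measurability of $k\oplus k$ and of all the functions $\Psi_\U^k(\cdot)$,
$\Psi_1(\cdot)$ and $\Psi_2(\cdot)$ that occur above.

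\end{document}
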